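\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}

\def\X{\mathbf{X}} \def\E{\mathbf{E}} \def\S{\mathbf{S}} \def\U{\mathbf{U}}
\def\V{\mathbf{V}} \def\D{\mathbf{D}} \def\R{\mathbf{R}} \def\I{\mathbf{I}}
\def\G{\mathbf{G}} \def\bH{\mathbf{H}} \def\bP{\mathbf{P}} \def\Q{\mathbf{Q}}
\def\T{\mathbf{T}} \def\W{\mathbf{W}} \def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}}
\def\J{\mathbf{J}} \def\0{\mathbf{0}}
\def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\p{\mathbf{p}} \def\q{\mathbf{q}}
\def\bt{\mathbf{t}}
\def\bDel{\boldsymbol{\Delta}} \def\bLam{\boldsymbol{\Lambda}}
\def\bPsi{\boldsymbol{\Psi}} \def\bGam{\boldsymbol{\Gamma}}
\def\bPi{\boldsymbol{\Pi}} \def\bXi{\boldsymbol{\Xi}} \def\bxi{\boldsymbol{\xi}}
\def\EE{\mathbb{E}} \def\Risk{\mathcal{R}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
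\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Separation of Shared and Specific Signal\\ in Linked Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for linked matrices split a low-rank signal into modules, each present in some of the matrices and absent from the rest. We ask how accurately this split can be recovered under the Gaussian factor model behind the empirical variational Bayes method EV-BIDIFAC. For fixed ranks and signal strengths and proportionally growing dimensions, we find the smallest possible mean squared error up to a bounded remainder. It contains an explicit floor, a sum of harmonic means, that persists without noise. A polynomial-time estimator attains it without knowing the ranks, signal strengths or noise level. We also find the limiting error of JIVE, nuclear norm penalization and EV-BIDIFAC at the true ranks. The floor of EV-BIDIFAC can exceed the optimal one by an arbitrarily large factor, and a closed-form correction removes the excess while leaving the fit and the ranks unchanged. Finally, we characterize the designs in which some form of singular value shrinkage is optimal. In a non-square $2\times2$ design with all modules present none is, even with oracle or data-dependent tuning.
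\end{abstract}

\section{Introduction}

When several molecular platforms are measured on several cohorts, the data form a grid of matrices with common rows and columns. A low-rank analysis of the grid has two goals. One is to remove noise. The other is to decide how much of the signal is shared and how much belongs to one platform or cohort, and scientific conclusions usually rest on this second step.

The total signal does not determine the split, so every method needs a rule for choosing it. JIVE \citep{lock2013} and its relatives \citep{feng2018,gaynanova2019} make shared and specific scores orthogonal. Some work on group factor models makes the loadings orthogonal instead \citep{kong2026}. BIDIFAC and BIDIFAC+ \citep{park2020,lock2022} let a sum of nuclear norms decide. EV-BIDIFAC \citep{lock2024} draws all loadings and scores from independent Gaussian priors, estimates their variances, and minimizes a variational free energy. In simulations it has the smallest relative decomposition squared error (RDSE) of the methods compared. For denoising a single matrix, \citet{lock2024} also shows that the approach is close to an oracle. For the decomposition error there is no such benchmark.

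Existing theory does not supply one. The uniqueness results of \citet{lock2022} and \citet{lock2024} concern whether a penalty selects a single decomposition, and do not bound its distance from the truth. \citet{yang2025} give minimax rates for the shared subspace in a model that imposes orthogonality, where the error vanishes with the noise. The closest observation is that of \citet{park2020}, whose noiseless simulations show errors in recovering independent but non-orthogonal factors. A term due to non-identifiability also appears, up to constants, in minimax bounds for low-rank plus sparse decomposition \citep{agarwal2012}. The posterior of a related model can be sampled \citep{samorodnitsky2022}, but we know of no formula for its error.

In this article we determine the optimal decomposition error for any fixed grid and any collection of modules, and construct an adaptive estimator that attains it (Theorem~\ref{thm:opt}). We then compute the error of the existing methods (Theorem~\ref{thm:methods}). Although EV-BIDIFAC uses the correct family of priors, it misses the optimum except at special aspect ratios. In many designs the same is true of every method that shrinks singular values module by module (Theorem~\ref{thm:limit}). The remedy is a single explicit step applied after fitting.

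\section{Notation and Setting}

The data $\X: M\times N$ have $I$ row sets of sizes $M_1,\dots,M_I$ and $J$ column sets of sizes $N_1,\dots,N_J$. The \emph{modules} $k=1,\dots,K$ are distinct rectangles $A_k\times B_k$, where $A_k$ is a non-empty union of row sets and $B_k$ a non-empty union of column sets. Put $m_k=|A_k|$ and $n_k=|B_k|$. The matrix $\Y|_k$ equals $\Y$ on module $k$ and is zero elsewhere.

A \emph{decomposition} is a tuple $\bH=(\bH^{(1)},\dots,\bH^{(K)})$ with $\bH^{(k)}$ supported on module $k$. We write
\[
\bH_+=\sum_k\bH^{(k)},\qquad \|\bH\|^2=\sum_k\|\bH^{(k)}\|_F^2 .
\]

Module $k$ has $r_k\ge0$ components, and is \emph{active} if $r_k>0$. The $r=\sum_k r_k\ge1$ components are indexed by $a,b$. We write $k(a)$ for the module of $a$, write $a\in k$ if $k(a)=k$, and abbreviate $A_{k(a)}$ to $A_a$, $m_{k(a)}$ to $m_a$, and so on. The model is
\begin{equation}\label{model}
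\X=\S_++\E,\qquad \S^{(k)}=\sum_{a\in k}c_a\bu_a\bv_a^T .
\end{equation}
The loadings $\bu_a$ are standard normal on $A_a$ and zero elsewhere, and the scores $\bv_a$ are standard normal on $B_a$ and zero elsewhere. The entries of $\E$ are Normal$(0,\sigma^2)$, and all these variables are independent. This is the model of \citet{lock2024} with a common noise variance, where $c_a>0$ is the product of the two prior standard deviations. Ties among the $c_a$ are allowed.

We let $N\to\infty$ with the pattern of modules, the $r_k$, the $c_a$, the level $\sigma\ge0$ and the ratios $M_i/N$, $N_j/N$ all fixed. Constants may depend on these quantities. Define
\[
d_a=c_a\sqrt{m_an_a},\qquad \alpha_a=m_ac_a^2,\qquad \beta_a=n_ac_a^2 .
\]
Here $d_a$ approximates the singular value of component $a$, while $\alpha_a$ and $\beta_a$ are its expected sums of squares per column and per row.

The loss is $\|\hat\S-\S\|^2$, the numerator of the RDSE. Its expectation is minimized by the posterior mean $\bar\S=\EE(\S\mid\X)$, which requires the true $r_k$, $c_a$ and $\sigma$. Losses will be of order $N$, so we call an estimator \emph{efficient} if $\|\hat\S-\bar\S\|^2=o_P(N)$.

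\section{Singular value shrinkage}\label{sec:shrink}

The methods we study minimize an objective
\begin{equation}\label{obj}
\tfrac12\|\X-\bH_+\|_F^2+\sum_k\sum_h\rho_k\big(d_h(\bH^{(k)})\big),
\end{equation}
where $d_h(\cdot)$ is the $h$th singular value. For these methods we take $\sigma>0$ as known. BIDIFAC+ has $\rho_k(d)=\sigma(\sqrt{m_k}+\sqrt{n_k})\,d$.

EV-BIDIFAC also has this form. With the other modules fixed, its free energy is that of a single matrix. The global minimum is then attained by independent isotropic Gaussian factors with means along singular vectors \citep{nakajima2013}. For one component, let $z_1$ and $z_2$ be the ratios of total variance to squared mean for its two factors. After minimizing over the prior variances, $\sigma^2$ times the free energy is \eqref{obj} plus a constant, with
\[
\rho_k(d)=\tfrac12\inf_{z_1,z_2>0}\Big\{d^2(z_1+z_2+z_1z_2)+\sigma^2m_k\log(1+1/z_1)+\sigma^2n_k\log(1+1/z_2)\Big\}.
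\]
For $d>0$ the infimum is at $(z_1,z_2)=(m_k,n_k)/\gamma$, where $\sigma^2\gamma=d^2(1+m_k/\gamma)(1+n_k/\gamma)$. Hence, for $d$ of order $N$ or larger,
\begin{equation}\label{evb}
d\rho_k'(d)=d^2(z_1+z_2+z_1z_2)=\sigma^2(m_k+n_k)+O(1).
\end{equation}
The EV-BIDIFAC algorithm updates each module in turn by shrinking the singular values of its partial residual. It discards those below
\begin{equation}\label{thresh}
\sigma\{m_k+n_k+\sqrt{m_kn_k}\,(\kappa+1/\kappa)\}^{1/2},
\end{equation}
where $\kappa>1$ depends only on $m_k/n_k$ \citep{nakajima2012}. For $d$ of order $N$, it maps $d+\rho_k'(d)$ to $d$.

The following definition covers all algorithms of this kind. Let $\R=\X-\hat\S_+$. We call $\hat\S$ a \emph{shrinkage fixed point} if every module has a singular value decomposition (SVD) $\hat\S^{(k)}=\sum_a\hat d_a\hat\p_a\hat\q_a^T$, with $\hat d_a>0$, such that
\begin{equation}\label{fixed}
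\R|_k\,\hat\q_a=\hat\lambda_a\hat\p_a,\qquad (\R|_k)^T\hat\p_a=\hat\lambda_a\hat\q_a,\qquad \hat\lambda_a>0 .
\end{equation}
Thus each retained component is a singular component of the partial residual, shrunk by $\hat\lambda_a$. The ranks are unrestricted, and the $\hat\lambda_a$ may depend on the data in any way.

If $\rho_k'>0$, the first-order conditions for \eqref{obj} on matrices of fixed rank are \eqref{fixed} with $\hat\lambda_a=\rho_k'(\hat d_a)$. So every local minimizer is a shrinkage fixed point, with or without rank constraints.

\section{Transfers between modules}

The ambiguity in a decomposition is governed by a partial order. Write
\[
k\prec l\quad\text{if}\quad k\ne l,\quad A_k\subseteq A_l\quad\text{and}\quad B_l\subseteq B_k,
\]
and write $a\prec b$ if $k(a)\prec k(b)$. In words, module $l$ is taller and narrower than module $k$. For matrices with common columns, each specific module precedes the shared one.

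If $a\prec b$, a multiple of $\bu_a\bv_b^T$ can be moved from module $k(a)$ to module $k(b)$ without raising either rank. We call this a \emph{transfer}. Under the linear independence conditions of \citet{lock2024}, transfers account for all of the ambiguity.

\begin{proposition}\label{prop:amb}
Let $\S^{(k)}=\sum_{a\in k}\U[\cdot,a]\V[\cdot,a]^T$, where column $a$ of $\U$ is supported on $A_a$ and column $a$ of $\V$ on $B_a$. Suppose that on each row set, the columns of $\U$ whose modules include that set are linearly independent, and likewise for $\V$ on each column set. Then the decompositions with the same sum and ranks as $\S$ are exactly those with factors $\U\G$ and $\V\G^{-T}$, where $(\G-\I)[a,b]=0$ unless $a\prec b$.
\end{proposition}

Shrinkage resolves the ambiguity through an exact identity.

\begin{proposition}\label{prop:bal}
At a shrinkage fixed point, any two estimated components with $a\prec b$ satisfy
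\begin{equation}\label{balance}
\hat\lambda_a\,\hat\q_a^T\hat\q_b=\hat\lambda_b\,\hat\p_a^T\hat\p_b .
\end{equation}
\end{proposition}

Proposition~\ref{prop:amb} is proved in Appendix~\ref{app:amb}. For Proposition~\ref{prop:bal}, note that $\hat\p_a\hat\q_b^T$ is supported within both modules. By \eqref{fixed}, each side of \eqref{balance} therefore equals $\hat\p_a^T\R\hat\q_b$.

\section{Optimal decomposition}

The true loadings are nearly orthogonal, and so are the true scores. Each fact gives an estimate of the correct transfer for a pair $a\prec b$. Making the scores orthogonal leaves an error with variance about $\alpha_a$. Making the loadings orthogonal leaves an independent error with variance about $\beta_b$. Algorithm~\ref{alg:reb} combines the two with inverse-variance weights. It preserves the sum, the supports and the ranks of its input whenever that input satisfies the conditions of Proposition~\ref{prop:amb}.

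\begin{algorithm}[h]
\caption{Rebalancing a decomposition with SVDs $\hat\S^{(k)}=\sum_{a\in k}\hat d_a\hat\p_a\hat\q_a^T$}\label{alg:reb}
\begin{enumerate}
\item For each pair $a\prec b$, compute
\[
\hat t_{ab}=\frac{n_a\,\hat\q_a^T\hat\q_b/\hat d_a-m_b\,\hat\p_a^T\hat\p_b/\hat d_b}{n_a/\hat d_a^2+m_b/\hat d_b^2}.
\]
\item Let $\G$ have unit diagonal, $\G[a,b]=\hat t_{ab}/\hat d_a$ for $a\prec b$, and zeros elsewhere.
\item Put $\U=[\hat d_1\hat\p_1,\hat d_2\hat\p_2,\dots]\,\G$ and $\V=[\hat\q_1,\hat\q_2,\dots]\,\G^{-T}$.
\item Return the modules $\sum_{a\in k}\U[\cdot,a]\V[\cdot,a]^T$.
\end{enumerate}
\end{algorithm}

The natural input is an EV-BIDIFAC fit, which we treat in Section~\ref{sec:methods}. Algorithm~\ref{alg:full} supplies an input that needs neither known ranks nor a non-convex optimization. It recognizes the module of a component from how its singular vectors spread over the row and column sets.

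Let $\bPi_i$ and $\bPi_j'$ be the coordinate projections onto row set $i$ and column set $j$. Let $\pi_{ik}$ be the fraction of $A_k$ in row set $i$, and $\pi'_{jk}$ the fraction of $B_k$ in column set $j$. The \emph{tangent space} at a module with orthonormal singular vectors $\bP_k,\Q_k$ consists of the matrices $\Y$ supported on that module with $(\I-\bP_k\bP_k^T)\Y(\I-\Q_k\Q_k^T)=\0$.

\begin{algorithm}[h]
\caption{Adaptive estimation of the decomposition}\label{alg:full}
\begin{enumerate}
\item Let $\hat\bP,\hat\Q$ hold the singular vectors of $\X$ with singular value above $N^{-1/4}\|\X\|_\op$.
\item For each $k$, let $\W_k$ hold the orthonormal eigenvectors with eigenvalue below $N^{-1/4}$ of
\[
\sum_i(\hat\bP^T\bPi_i\hat\bP-\pi_{ik}\I)^2+\sum_j(\hat\Q^T\bPi'_j\hat\Q-\pi'_{jk}\I)^2 .
\]
Set $\S_0^{(k)}=(\hat\bP\W_k\W_k^T\hat\bP^T\X)|_k$.
\item Let $\bH$ be the minimum-norm minimizer of $\|\X-(\S_0+\bH)_+\|_F$, with each $\bH^{(k)}$ in the tangent space at $\S_0^{(k)}$. Truncate the SVD of $\S_0^{(k)}+\bH^{(k)}$ at the rank of $\S_0^{(k)}$ to obtain $\S_1^{(k)}$.
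\item Apply Algorithm~\ref{alg:reb} to $\S_1$. Return the result, or zero if its norm exceeds $N\|\X\|_F$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:opt}
Define
\begin{equation}\label{rstar}
\Risk^*=\sigma^2\sum_a(m_a+n_a)+\sum_{a\prec b}\frac{2\alpha_a\beta_b}{\alpha_a+\beta_b}.
\end{equation}
The minimum of $\EE\|\hat\S-\S\|^2$ over all estimators is $\Risk^*+O(1)$. The output $\hat\S$ of Algorithm~\ref{alg:full} has the true ranks with probability tending to one, and
\[
\EE\|\hat\S-\bar\S\|^2=O(1),\qquad \EE\|\hat\S-\S\|^2=\Risk^*+O(1).
\]
\end{theorem}

The first term of \eqref{rstar} is the usual cost of $\sigma^2$ per parameter. We call the second term the \emph{floor}, since it does not depend on the noise. Both are of order $N$, but the first is linear in the ranks and the floor is quadratic. By \eqref{evb}, the variational posterior of EV-BIDIFAC assigns total variance about $\sigma^2(m_a+n_a)$ to component $a$. Its own assessment of uncertainty therefore omits the floor entirely.

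The proof is in Appendix~\ref{app:opt}. It uses the posterior score identity behind the van Trees inequality \citep{gill1995}. Steps 3 and 4 are one-step corrections in the sense of Le Cam \citep[Section 5.7]{vaart1998}. The reduction to pairs of components resembles the efficiency analysis of blind source separation \citep{cardoso1998}.

\section{Error of existing methods}\label{sec:methods}

We call the penalties $\rho_k$, which may depend on $N$, \emph{regular} if they meet two conditions.
\begin{enumerate}
\item Each $\rho_k$ is continuous, non-decreasing and unbounded on $[0,\infty)$, and continuously differentiable on $(0,\infty)$. Also $\rho_k(0)=0$, and $\rho_k(Nz)=o(N^2)$ for each $z$.
\item For some positive sequence $\ell_N=O(\sqrt N)$, each $\rho_k'(Nz)/\ell_N$ converges, locally uniformly in $z>0$, to a positive function.
\end{enumerate}
BIDIFAC+ is regular with $\ell_N=\sqrt N$. EV-BIDIFAC is regular with $\ell_N=1$, by \eqref{evb} and because the choice $z_1=z_2=1/N$ gives $\rho_k(Nz)=O(N\log N)$.

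\begin{theorem}\label{thm:methods}
For regular penalties, let $\hat\S$ be a global minimizer of \eqref{obj} subject to $\rank\hat\S^{(k)}\le r_k$. Alternatively, let it be any solution of \eqref{fixed} with $\hat\lambda_a=\rho_k'(\hat d_a)$ that has the true ranks and $\|\hat\S-\S\|=o_P(N)$. Put $\lambda_a=\rho'_{k(a)}(d_a)$, $s_a=\lambda_a/d_a$ and $\theta_{ab}=s_a/(s_a+s_b)$.
\begin{enumerate}
\item There are variables $\chi_{ab}$, converging jointly in law to independent $\chi^2_1$ variables, such that
\begin{equation}\label{loss}
\|\hat\S-\S\|^2=\sigma^2\sum_a(m_a+n_a)+\sum_a\lambda_a^2+2\sum_{a\prec b}\big\{\theta_{ab}^2\alpha_a+(1-\theta_{ab})^2\beta_b\big\}\chi_{ab}+o_P(N).
\end{equation}
\item If $\ell_N=o(\sqrt N)$, then Algorithm~\ref{alg:reb} applied to $\hat\S$ is efficient.
\item For EV-BIDIFAC, with probability tending to one, $\hat\S$ is also a fixed point of the algorithm without rank constraints.
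\end{enumerate}
Suppose that $J=1$ and that the modules are the full matrix and the individual row sets. Then parts 1 and 2 also hold for the least squares JIVE estimate with the true ranks, with $\lambda_a=0$ and $\theta_{ab}=1$.
\end{theorem}

The proof is in Appendix~\ref{app:methods}. Replacing each $\chi_{ab}$ by its limiting mean in \eqref{loss} gives
\[
\Risk^*+\sum_a\lambda_a^2+2\sum_{a\prec b}(\alpha_a+\beta_b)(\theta_{ab}-\theta^*_{ab})^2,
\qquad \theta_{ab}^*=\frac{\beta_b}{\alpha_a+\beta_b}.
\]
So a penalty can lose accuracy in two ways. The first is over-shrinkage, $\sum_a\lambda_a^2$. It is of order $N$ for the nuclear norm, and EV-BIDIFAC reduces it to $O(1)$. The second is a wrong weighting of scores against loadings. To leading order,
\[
\frac{\theta_{ab}^*}{1-\theta_{ab}^*}=\frac{1/\alpha_a}{1/\beta_b},\qquad\text{whereas EV-BIDIFAC has}\qquad
\frac{\theta_{ab}}{1-\theta_{ab}}=\frac{1/\alpha_a+1/\beta_a}{1/\alpha_b+1/\beta_b}.
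\]
A transfer alters only the scores of $a$ and the loadings of $b$, and the optimal weight involves only those two. Shrinking a singular value combines the two sides of a component into one number.

\section{Limits of singular value shrinkage}

One might hope to recover the optimum by a better choice of penalty. Whether this is possible depends only on the dimensions of the active modules, through the equations
\begin{equation}\label{weights}
\frac{w_k}{n_k}=\frac{w_l}{m_l}\qquad\text{for all active }k\prec l .
\end{equation}

\begin{theorem}\label{thm:limit}\leavevmode
\begin{enumerate}
\item If \eqref{weights} has a positive solution, fix one that does not depend on $N$. Then the rank-constrained minimizer of \eqref{obj} with $\rho_k(d)=Nw_k\log(1+d)$ is efficient.
\item If \eqref{weights} has no positive solution, there is a constant $c>0$ with the following property. Every estimator that is a shrinkage fixed point with probability tending to one satisfies
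\[
\EE\|\hat\S-\S\|^2\ge\Risk^*+cN\qquad\text{for all large }N .
\]
\item If $m_km_l=n_kn_l$ for all active $k\prec l$, then rank-constrained EV-BIDIFAC is efficient. Otherwise a lower bound as in part 2 holds for all fixed points of EV-BIDIFAC, including the global minimizer of the free energy.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limit}. The lower bounds make no assumption on the estimated ranks or the initialization.

\begin{corollary}\label{cor:chain}
If there are active modules $k\prec l\prec l'$ with $m_l\ne n_l$, then no shrinkage fixed point is efficient.
\end{corollary}

Indeed, \eqref{weights} would give both $w_k/w_{l'}=n_k/m_{l'}$ and $w_k/w_{l'}=(n_k/m_l)(n_l/m_{l'})$. In the JIVE design, by contrast, a solution exists: take weights proportional to $M$ for the shared module and $N$ for each specific module. EV-BIDIFAC uses $M+N$ and $M_i+N$.

\section{Examples}

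\subsection{Two linked matrices}

One simulation in \citet{lock2024} has $M_1=M_2=500$, $N=100$ and $\sigma=1$. It has one shared and two specific modules, each of rank $5$, and every $c_a=c$. There are $50$ pairs $a\prec b$, each with $\alpha_a=500c^2$ and $\beta_b=100c^2$. The optimal weight is $\theta^*=1/6$, whereas EV-BIDIFAC has $\theta=12/23$.

Table~\ref{tab} gives the leading terms of the loss, divided by $\EE\|\S\|^2=10^6c^2$. They agree with the reported ranking, in which EV-BIDIFAC is best and the nuclear norm beats JIVE at high signal. They also predict that rebalancing lowers the error of EV-BIDIFAC by 28\% at $c=1$, and by 48\% as $c\to\infty$.

\begin{table}[h]
\centering
\caption{Leading-order RDSE for two linked matrices. The entries are evaluations of \eqref{rstar} and \eqref{loss} at the true ranks, and are not simulation results.}\label{tab}
\begin{tabular}{lccc}
\toprule
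Method & Noise and shrinkage & Floor & Total at $c=1$\\
\midrule
JIVE & $0.0115/c^2$ & 0.0500 & 0.0615\\
Nuclear norm & $0.0306/c^2$ & 0.0160 & 0.0466\\
EV-BIDIFAC & $0.0115/c^2$ & 0.0159 & 0.0274\\
Rebalanced (optimal) & $0.0115/c^2$ & 0.0083 & 0.0198\\
\bottomrule
\end{tabular}
\end{table}

More generally, if $M_1=M_2=\mu N$ then EV-BIDIFAC has $\theta=(2\mu+2)/(4\mu+3)$. Its floor exceeds the optimal one by the factor $\{\theta^2\mu+(1-\theta)^2\}(1+1/\mu)$, which grows like $\mu/4$. The loss of efficiency is thus unbounded when the signal is strong and features far outnumber samples.

\subsection{Bidimensionally linked matrices}

The breast cancer data in \citet{lock2024} have two platforms of $500$ features, measured on $660$ tumor and $86$ normal samples. All nine modules were estimated to be non-zero. They include the chain
\[
(\text{mRNA, both cohorts})\prec(\text{both platforms, both cohorts})\prec(\text{both platforms, tumors}).
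\]
The middle module is $1000\times746$. By Corollary~\ref{cor:chain}, no choice of singular value shrinkage is efficient for a design with these proportions and active modules.

\section{Conclusion and discussion}

Denoising linked matrices and dividing their signal among modules call for different weights. A singular value penalty sets both at once, and in general cannot get the second right. Treating them as separate steps attains the optimal error, and the extra step leaves the fitted matrix as it was.

The results assume complete data, a common noise variance and fixed ranks. They also assume that $c_a$ is fixed, so components near the detection threshold are not covered. We have not shown that unconstrained EV-BIDIFAC selects the true ranks. The exact formula \eqref{loss} concerns fits that have them, while the lower bounds of Theorem~\ref{thm:limit} hold regardless. Finally, the gain over JIVE comes from the independence of loadings across modules, which is part of the EV-BIDIFAC model. Finding the optimal weights when features are correlated is a natural next problem.

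\appendix
\section{Proofs}

We use the perturbation bounds of Weyl, Wedin and Davis--Kahan, and the Eckart--Young theorem \citep{stewart1990}. We also use Gaussian concentration and the bound $\EE\|\E|_k\|_\op\le\sigma(\sqrt{m_k}+\sqrt{n_k})$ \citep{davidson2001}. Remainders are measured in Frobenius norm unless stated otherwise.

\subsection{Proof of Proposition~\ref{prop:amb}}\label{app:amb}

Let $\mathcal A$ be the set of $r\times r$ matrices whose $(a,b)$ entry vanishes unless $A_a\subseteq A_b$. Define $\mathcal B$ likewise by the condition $B_b\subseteq B_a$. Both are algebras containing $\I$, so they contain the inverses of their invertible elements. If $\G\in\mathcal A\cap\mathcal B$ is invertible, then $\U\G$ and $\V\G^{-T}$ have the required supports and the same product.

The hypotheses give $\U$ and $\V$ full column rank. So these changes preserve the ranks, and any other factorization with $r$ columns has the form $(\U\G,\V\G^{-T})$. Column $b$ of $\U\G$ must vanish on each row set outside $A_b$. Independence on that row set gives $\G\in\mathcal A$, and similarly $\G^{-1}\in\mathcal B$. Hence $\G\in\mathcal A\cap\mathcal B$, and $\G$ is block triangular with respect to $\prec$. Right multiplication by an invertible block diagonal matrix leaves every module unchanged, so the diagonal blocks can be taken to be identities. \qed

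\subsection{Local expansions}

Let $\zeta$ be one plus the maximum, over all indices, of
\[
\frac{\|\E\|_\op}{\sqrt N},\quad
\frac{|\bu_a^T\bPi_i\bu_b-\EE\,\bu_a^T\bPi_i\bu_b|}{\sqrt N},\quad
\frac{|\bv_a^T\bPi'_j\bv_b-\EE\,\bv_a^T\bPi'_j\bv_b|}{\sqrt N},\quad
\frac{|\bu_a^T\bPi_i\E\bPi_j'\bv_b|}{N}.
\]
These variables have sub-exponential tails, uniformly in $N$. So all moments of $\zeta$ are bounded, and $\Omega=\{\zeta\le\log^2N\}$ fails with probability smaller than any power of $N$.

We work on $\Omega$ with $N$ large, and write $O_*(z)$ for a quantity bounded by $C\zeta^Cz$. Such a quantity is $O_P(z)$, and $O_*(N^{-1/2})=o(1)$.

Let $\U_k$ have columns $\bu_a$, $a\in k$, and put $\bP_k=\U_k(\U_k^T\U_k)^{-1/2}$, with columns $\p_a$. Define $\Q_k$ and $\q_a$ from the scores in the same way. Then $\bP_k=m_k^{-1/2}\U_k\{\I+O_*(N^{-1/2})\}$, and so
\begin{gather}
\S^{(k)}=\bP_k\D_k\Q_k^T,\qquad \D_k=\diag(d_a)_{a\in k}+O_*(\sqrt N),\qquad \p_a^T\bPi_i\E\bPi'_j\q_b=O_*(1),\label{f1}\\
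\p_a^T\bPi_i\p_b=1_{\{a=b\}}\pi_{i,k(a)}+O_*(N^{-1/2}),\qquad
\q_a^T\bPi'_j\q_b=1_{\{a=b\}}\pi'_{j,k(a)}+O_*(N^{-1/2}).\label{f2}
\end{gather}

For $a\prec b$ put $x_{ab}=d_b\p_a^T\p_b$ and $y_{ab}=d_a\q_a^T\q_b$. Then
\begin{equation}\label{xy}
x_{ab}=\sqrt{\beta_b}\,\frac{\bu_a^T\bu_b}{\sqrt{m_a}}+O_*(1),\qquad
y_{ab}=\sqrt{\alpha_a}\,\frac{\bv_a^T\bv_b}{\sqrt{n_b}}+O_*(1).
\end{equation}
The fractions in \eqref{xy}, over all $a\prec b$, are uncorrelated with unit variance. By the central limit theorem they converge jointly to independent standard normals.

Let $\mathcal T$ be the product of the tangent spaces at the $\S^{(k)}$, and define $L\bH=\bH_+$ on $\mathcal T$. The adjoint is given by the projections
\[
(L^*\Y)^{(k)}=\bP_k\bP_k^T\,\Y|_k+(\I-\bP_k\bP_k^T)\,\Y|_k\,\Q_k\Q_k^T .
\]
For $a\prec b$, let $\T_{ab}\in\mathcal T$ have $\p_a\q_b^T$ in module $k(b)$, its negative in module $k(a)$, and zero elsewhere. By \eqref{f2}, the $\T_{ab}$ have Gram matrix $2\I+o(1)$. Finally, define the norm
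\[
[\bH]=N^{-1/2}\|\bH\|+\max\big\{|\p_a^T\bH^{(k)}\q_b| : 1\le k\le K,\ k(a)\ne k(b)\big\},
\]
where an empty maximum is zero. By \eqref{f1}, $[L^*\E]=O_*(1)$.

\begin{lemma}\label{lem:gram}
The kernel of $L$ is spanned by the $\T_{ab}$, and the non-zero eigenvalues of $L^*L$ are bounded away from zero. For $\bH\in\mathcal T$ we have $L^*L\bH-\bH=O_*([\bH])$. The same holds for any other orthonormal frames that have the same supports and satisfy \eqref{f2}.
\end{lemma}

\begin{proof}
Write $\bH^{(k)}=\sum_{a\in k}(\mathbf f_a\q_a^T+\p_a\mathbf g_a^T)$, with $\mathbf f_a$ and $\mathbf g_a$ of norm at most $\|\bH\|$. Across different modules, two terms of the same type have inner product $o(\|\bH\|^2)$, by \eqref{f2}. The mixed terms give
\[
\|L\bH\|_F^2=\|\bH\|^2+2\sum_{(a,b)}\big(\p_a^T\bH^{(k(b))}\q_b\big)\big(\p_a^T\bH^{(k(a))}\q_b\big)+o(\|\bH\|^2).
\]
The sum is over ordered pairs of components in distinct, overlapping modules.

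For such a pair, place $(\p_a\q_b^T)|_{k(b)}$ in module $k(b)$ and normalize it to a unit decomposition $\mathbf e_{ab}$. Define $\mathbf e'_{ab}$ in the same way from $k(a)$. By \eqref{f2}, all of these together have Gram matrix $\I+o(1)$. With $z_{ab}=\langle\bH,\mathbf e_{ab}\rangle$ and $z'_{ab}=\langle\bH,\mathbf e'_{ab}\rangle$, the summand is $\{\omega_{ab}+o(1)\}z_{ab}z'_{ab}$, where
\[
\omega_{ab}^2=\frac{|A_a\cap A_b|}{m_a}\cdot\frac{|B_a\cap B_b|}{n_b}.
\]

Now $\omega_{ab}=1$ exactly when $a\prec b$, and then $\T_{ab}=\mathbf e_{ab}-\mathbf e'_{ab}$. If $\bH$ is orthogonal to every $\T_{ab}$, those summands are non-negative. The other $\omega_{ab}$ are at most a constant $\omega<1$. Using $2|zz'|\le z^2+z'^2$ gives $\|L\bH\|_F^2\ge\{1-\omega-o(1)\}\|\bH\|^2$. Since $L\T_{ab}=\0$, the first claim follows.

For the second claim, module $k$ of $L^*L\bH-\bH$ has norm at most $\sum_{l\ne k}(\|\bH^{(l)}\Q_k\|_F+\|\bP_k^T\bH^{(l)}\|_F)$. Tangency gives
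\[
\bH^{(l)}\Q_k=\bP_l(\bP_l^T\bH^{(l)}\Q_k)+(\I-\bP_l\bP_l^T)\bH^{(l)}\Q_l(\Q_l^T\Q_k)=O_*([\bH]),
\]
and the other term is bounded symmetrically. Only the supports and \eqref{f2} were used.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $\rank\hat\S^{(k)}\le r_k$ for all $k$, and put $\bDel=\hat\S-\S$, $\delta=\|\bDel\|$ and $\varepsilon=(1+\delta/\sqrt N)^2$. If $\delta/N$ is below a sufficiently small constant, the following hold.
\begin{enumerate}
\item We have $\hat\S^{(k)}=\tilde\bP_k\tilde\D_k\tilde\Q_k^T$, with orthonormal frames $\tilde\bP_k=\bP_k+O(\delta/N)$ and $\tilde\Q_k=\Q_k+O(\delta/N)$, and with $\tilde\D_k=\D_k+O(\delta)$. The analogue $\tilde L$ of $L$ at $\hat\S$ satisfies $\tilde L^*\Y-L^*\Y=O(\|\Y\|_\op\,\delta/N)$.
\item With $\bLam=L^*(\X-\hat\S_+)$, there are numbers $t_{ab}$ such that
\begin{equation}\label{expand}
\bDel=L^*\E-\bLam+\sum_{a\prec b}t_{ab}\T_{ab}+O_*(\varepsilon+[\bLam]).
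\end{equation}
\item Put $\tilde x_{ab}=d_b\tilde\p_a^T\tilde\p_b$ and $\tilde y_{ab}=d_a\tilde\q_a^T\tilde\q_b$. Whenever $\bDel=\bH+\sum t_{ab}\T_{ab}$,
\begin{equation}\label{inner}
\tilde x_{ab}=x_{ab}+t_{ab}+O_*(\varepsilon+[\bH]),\qquad
\tilde y_{ab}=y_{ab}-t_{ab}+O_*(\varepsilon+[\bH]).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Complete $\bP_k$ and $\Q_k$ to orthonormal bases, and let $\bDel_{11},\dots,\bDel_{22}$ be the blocks of $\bDel^{(k)}$ in these bases. The matrix $\Z=\D_k+\bDel_{11}$ has inverse $O(1/N)$. The rank bound forces $\bDel_{22}=\bDel_{21}\Z^{-1}\bDel_{12}=O(\delta^2/N)$, and so
\[
\hat\S^{(k)}=(\bP_k+\bP_k^\perp\bDel_{21}\Z^{-1})\,\Z\,(\Q_k+\Q_k^\perp\bDel_{12}^T\Z^{-T})^T .
\]
Orthonormalizing the outer factors changes them by $O(\delta^2/N^2)$. This gives the frames in part 1, and the bound on $\tilde L^*-L^*$ follows from the formula for $L^*$.

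For part 2, the projection $\bDel'$ of $\bDel$ on $\mathcal T$ is $\bDel+O(\varepsilon)$. Put $\bH=L^*\E-\bLam=L^*\bDel_+$. Then $L^*L\bDel'=\bH+O(\varepsilon)$, and Lemma~\ref{lem:gram} gives $L^*L(\bDel'-\bH)=O_*(\varepsilon+[\bLam])$. By the same lemma, $\bDel'-\bH$ lies within this order of distance of the span of the $\T_{ab}$.

For part 3, the factorization above together with \eqref{f1} and \eqref{f2} gives
\[
\tilde\p_a^T\tilde\p_b=\p_a^T\p_b+\p_a^T\bDel^{(k(b))}\q_b/d_b+\p_b^T\bDel^{(k(a))}\q_a/d_a+O_*(\varepsilon/N).
\]
Every coefficient $t_{a'b'}$ is $O(\delta+\sqrt N[\bH])$. By \eqref{f2}, the first numerator is then $t_{ab}+O_*(\varepsilon+[\bH])$. The second is $O_*(\varepsilon+[\bH])$, because $b\prec a$ is false. The calculation for the scores is the same, with leading term $\p_a^T\bDel^{(k(a))}\q_b/d_a$, to which $\T_{ab}$ contributes $-t_{ab}/d_a$.
\end{proof}

The frames in Lemma~\ref{lem:exp} differ from the singular vectors $\hat\bP_k,\hat\Q_k$ of $\hat\S^{(k)}$ by orthogonal matrices:
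\begin{equation}\label{rot}
\tilde\bP_k=\hat\bP_k\mathbf O_k,\qquad\tilde\Q_k=\hat\Q_k\mathbf O_k',\qquad\tilde\D_k=\mathbf O_k^T\diag(\hat d_a)\mathbf O'_k .
\end{equation}
Working with them avoids any assumption of gaps between singular values. Define
\[
t^*_{ab}=\theta^*_{ab}y_{ab}-(1-\theta^*_{ab})x_{ab},\qquad \bDel^*=L^*\E+\sum_{a\prec b}t^*_{ab}\T_{ab}.
\]

\begin{lemma}\label{lem:reb}
In Lemma~\ref{lem:exp}, suppose that $\delta=O_*(\sqrt N)$ and $[\bLam]=O_*(1)$. Then Algorithm~\ref{alg:reb} returns $\S+\bDel^*-\bLam+O_*(1)$. The same statement holds with $O_P$ in place of $O_*$.
\end{lemma}

\begin{proof}
For $k\prec l$ let $\hat\bt=(\hat t_{ab})_{a\in k,b\in l}$ and $\tilde\bt=\mathbf O_k^T\hat\bt\,\mathbf O_l'$. By \eqref{rot}, Step 1 of the algorithm is equivalent to
\[
n_k(\tilde\D_k\tilde\D_k^T)^{-1}\tilde\bt+m_l\,\tilde\bt\,(\tilde\D_l^T\tilde\D_l)^{-1}
=n_k\tilde\D_k^{-T}\tilde\Q_k^T\tilde\Q_l-m_l\tilde\bP_k^T\tilde\bP_l\tilde\D_l^{-T}.
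\]
Up to relative error $O_*(N^{-1/2})$, the operator on the left multiplies entry $(a,b)$ by $1/\alpha_a+1/\beta_b$. The right side has entries $\tilde y_{ab}/\alpha_a-\tilde x_{ab}/\beta_b+O_*(1/N)$, which are $O_*(N^{-1/2})$. With $t_{ab}$ from \eqref{expand}, it follows from \eqref{inner} that
\[
\tilde t_{ab}=\theta^*_{ab}\tilde y_{ab}-(1-\theta^*_{ab})\tilde x_{ab}+O_*(1)=t^*_{ab}-t_{ab}+O_*(1).
\]

Since $\G-\I=O_*(N^{-1/2})$, we have $\G^{-1}=2\I-\G+O_*(1/N)$. So, up to $O_*(1)$, the algorithm moves
\[
\hat\bP_k\hat\bt\hat\Q_l^T=\tilde\bP_k\tilde\bt\tilde\Q_l^T=\bP_k\tilde\bt\Q_l^T+O_*(1)
\]
from module $k$ to module $l$, for each $k\prec l$. Adding these transfers to \eqref{expand} proves the claim. The argument is unchanged for $O_P$ bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We first show that Algorithm~\ref{alg:full} has error close to $\bDel^*$. We then show that $\bDel^*$ has posterior mean close to zero.

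\begin{lemma}\label{lem:alg}
On $\Omega$, the output of Algorithm~\ref{alg:full} has the true ranks and equals $\S+\bDel^*+O_*(1)$.
\end{lemma}

\begin{proof}
Put $\bP=[\bP_1\cdots\bP_K]$, $\Q=[\Q_1\cdots\Q_K]$ and $\D=\diag(d_a)$. The columns of $\bP$ and $\Q$ are orthonormal up to $O_*(N^{-1/2})$, and $\|\X-\bP\D\Q^T\|_\op=O_*(\sqrt N)$. So Step 1 retains exactly $r$ singular values. By Wedin's theorem, $\hat\bP=\bP\mathbf O+O_*(N^{-1/2})$ and $\hat\Q=\Q\mathbf O'+O_*(N^{-1/2})$ for orthogonal $\mathbf O,\mathbf O'$.

The matrix $\mathbf O^T\D\mathbf O'$ is within $O_*(\sqrt N)$ of the positive diagonal matrix $\hat\bP^T\X\hat\Q$. The polar factor is a smooth function of an invertible matrix, so $\mathbf O^T\mathbf O'=\I+O_*(N^{-1/2})$. By \eqref{f2}, the matrix in Step 2 is therefore $\mathbf O^T\diag(h_a)\mathbf O+O_*(N^{-1/2})$, where
\[
h_a=\sum_i(\pi_{i,k(a)}-\pi_{ik})^2+\sum_j(\pi'_{j,k(a)}-\pi'_{jk})^2 .
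\]
This is zero for $a\in k$ and a positive constant otherwise. Hence $\W_k$ has $r_k$ columns, and $\hat\bP\W_k\W_k^T\hat\bP^T=\bP_k\bP_k^T+O_*(N^{-1/2})$. Since $\bP_k\bP_k^T\X=\S^{(k)}+O_*(\sqrt N)$, we get $\S_0=\S+O_*(\sqrt N)$, with the true ranks.

Let $L_0$ be the analogue of $L$ at $\S_0$. By part 1 of Lemma~\ref{lem:exp}, Lemma~\ref{lem:gram} applies to $L_0$. Writing $\dagger$ for the pseudoinverse, Step 3 gives
\[
\bH=(L_0^*L_0)^\dagger L_0^*\{\X-(\S_0)_+\}=O_*(\sqrt N).
\]
Adding the block $\bH_{21}(\tilde\D_k+\bH_{11})^{-1}\bH_{12}=O_*(1)$, as in Lemma~\ref{lem:exp}, brings module $k$ of $\S_0+\bH$ to rank $r_k$. So $\S_1=\S_0+\bH+O_*(1)$.

The normal equations now give $L_0^*\{\X-(\S_1)_+\}=O_*(1)$. This residual has operator norm $O_*(\sqrt N)$, so the same bound holds with $L^*$ in place of $L_0^*$. Lemma~\ref{lem:reb} therefore applies to $\S_1$, with $\bLam=O_*(1)$. The result has norm $O(N)$, so it is not replaced by zero.
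\end{proof}

\begin{lemma}\label{lem:stein}
There is a decomposition $\bPsi$, polynomial in the factors and the noise, such that $\bPsi=-\bDel^*+O_*(1)$ and
\[
\EE(\bPsi\mid\X)=\0,\qquad\EE\langle\S,\bPsi\rangle=\Risk^*,\qquad\EE\|\bPsi\|^2=\Risk^*+O(1).
\]
\end{lemma}

\begin{proof}
For $a\prec b$, define $\T'_{ab}$ like $\T_{ab}$ with $\bu_a\bv_b^T$ in place of $\p_a\q_b^T$. Put
\[
Z_{ab}=\frac{\bu_a^T\bu_b}{c_b}-\frac{\bv_a^T\bv_b}{c_a},\qquad F_{ab}=\frac{m_a}{c_b^2}+\frac{n_b}{c_a^2}.
\]
Note that $\theta^*_{ab}=n_b/(c_a^2F_{ab})$ and $m_an_b/F_{ab}=\alpha_a\beta_b/(\alpha_a+\beta_b)$. Let $\bPsi=\bPsi_0+\bPsi_1+\bPsi_2$, where
\begin{gather*}
\bPsi_0^{(k)}=\sum_{a\in k}\frac{\sigma^2}{c_a}\Big(\frac1{m_k}+\frac1{n_k}\Big)\bu_a\bv_a^T,\qquad
\bPsi_1^{(k)}=-\sum_{a\in k}\Big(\frac{\E|_k\bv_a\bv_a^T}{n_k}+\frac{\bu_a\bu_a^T\E|_k}{m_k}\Big),\\
\bPsi_2=\sum_{a\prec b}\frac{Z_{ab}}{F_{ab}}\T'_{ab}.
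\end{gather*}
By \eqref{f1} and \eqref{xy}, these three terms are within $O_*(1)$ of $\0$, $-L^*\E$ and $-\sum t^*_{ab}\T_{ab}$ respectively.

\emph{Posterior mean.} If $\sigma=0$ then $\bPsi_0=\bPsi_1=\0$. Otherwise, condition on $\X$ and on all factors except $\bu_a$. The law of $\bu_a$ is Gaussian, and the gradient of its log density is $c_a\E|_k\bv_a/\sigma^2-\bu_a$. This gradient has mean zero, so
\[
\EE\{(\sigma^2\bu_a/c_a-\E|_k\bv_a)\bv_a^T\mid\X\}=\0 .
\]
Together with the same identity for $\bv_a$, this gives $\EE(\bPsi_0+\bPsi_1\mid\X)=\0$.

For $\bPsi_2$, condition on $\E$ and on all factors except $(\bu_b,\bv_a)$, which is a standard Gaussian vector. Because $a\prec b$, the direction $(\bu_a/c_b,-\bv_b/c_a)$ lies in the support of that vector. Moving in this direction leaves $\X$ unchanged, and $Z_{ab}$ is the inner product with it. So $Z_{ab}$ is conditionally centered and independent of $\X$, which gives $\EE(Z_{ab}\T'_{ab}\mid\X)=\0$.

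\emph{Inner product with the signal.} Direct calculation gives $\EE\langle\S,\bPsi_0\rangle=\sigma^2\sum(m_a+n_a)$ and $\EE\langle\S,\bPsi_1\rangle=0$. In $\EE\{Z_{ab}\langle\S,\T'_{ab}\rangle\}$, sign symmetry removes all terms but two:
\[
\EE(\bu_a^T\bu_b)^2\|\bv_b\|^2+\EE\|\bu_a\|^2(\bv_a^T\bv_b)^2=2m_an_b .
\]
Summing gives $\EE\langle\S,\bPsi\rangle=\Risk^*$.

\emph{Second moment.} Given the factors, $\bPsi_1$ is centered, so it is uncorrelated with $\bPsi_0+\bPsi_2$. For $a,b\in k$, conditionally on the factors, the products $\langle\E|_k\bv_a\bv_a^T,\E|_k\bv_b\bv_b^T\rangle$ and $\langle\E|_k\bv_a\bv_a^T,\bu_b\bu_b^T\E|_k\rangle$ have means $\sigma^2m_k(\bv_a^T\bv_b)^2$ and $\sigma^2\|\bu_b\|^2\|\bv_a\|^2$. With the symmetric identity for the loadings, this gives
\[
\EE\|\bPsi_1\|^2=\sigma^2\sum_a(m_a+n_a)+O(1).
\]
The term $\bPsi_0$ has the form of $\S$ with coefficients $O(1/N)$. So $\EE\|\bPsi_0\|^2$ and $\EE\langle\bPsi_0,\bPsi_2\rangle$ are $O(1)$.

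A diagonal term of $\EE\|\bPsi_2\|^2$ equals
\[
\frac{2}{F_{ab}^2}\,\EE\Big\{\|\bu_a\|^2\|\bv_b\|^2\Big(\frac{\|\bu_a\|^2}{c_b^2}+\frac{\|\bv_b\|^2}{c_a^2}\Big)\Big\}=\frac{2m_an_b}{F_{ab}}+O(1).
\]
An off-diagonal term is $O(N^{-2})$ times $\EE\{(\bu_a^T\bu_{a'})(\bv_b^T\bv_{b'})Z_{ab}Z_{a'b'}\}$. This expands into products of four inner products, of which at most one is a squared norm. In Wick's formula, each pairing arranges the four into cycles, and each cycle contributes a factor $O(N)$. Only a squared norm can form a cycle of length one, so there are at most two cycles. Each off-diagonal term is therefore $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\hat\S$ be the output of Algorithm~\ref{alg:full}, and put $\W=\hat\S-\S+\bPsi$. By Lemmas~\ref{lem:alg} and~\ref{lem:stein}, $\W=O_*(1)$ on $\Omega$. Step 4 ensures that $\EE\|\W\|^4$ grows at most polynomially, so $\Omega^c$ contributes $o(1)$ to $\EE\|\W\|^2$. Hence $\EE\|\W\|^2=O(1)$.

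Since $\hat\S-\bar\S=\EE(\W\mid\X)$, we obtain $\EE\|\hat\S-\bar\S\|^2=O(1)$. Since $\EE\langle\hat\S,\bPsi\rangle=0$,
\[
\EE\|\hat\S-\S\|^2=\EE\|\W\|^2+2\EE\langle\S,\bPsi\rangle-\EE\|\bPsi\|^2=\Risk^*+O(1).
\]
Finally, every estimator satisfies
\begin{equation}\label{pyth}
\EE\|\hat\S-\S\|^2=\EE\|\bar\S-\S\|^2+\EE\|\hat\S-\bar\S\|^2 ,
\end{equation}
so the minimum risk is also $\Risk^*+O(1)$.
\end{proof}

In particular, an estimator is efficient if and only if its error is $\bDel^*+o_P(\sqrt N)$.

\subsection{Proof of Theorem~\ref{thm:methods}}\label{app:methods}

The objective is not convex, and modules can be large and cancel one another. We first show that this does not happen at a global minimizer.

\begin{lemma}\label{lem:cons}
On $\Omega$, the rank-constrained global minimizer for regular penalties satisfies $\|\hat\S-\S\|=o(N)$. So does the JIVE estimate.
\end{lemma}

\begin{proof}
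Comparison with $\S$ in \eqref{obj} gives
\[
\tfrac12\|\bDel_+\|_F^2\le\sqrt{2r}\,\|\E\|_\op\|\bDel_+\|_F+o(N^2).
\]
So $\hat\S_+=\bP\D\Q^T+o(N)$, with $\bP,\D,\Q$ as in Lemma~\ref{lem:alg}. Factor each $\hat\S^{(k)}$ using $r_k$ columns with the appropriate supports, so that $\hat\S_+=\hat\U\hat\V^T$. Both factors have rank $r$, and their column spaces are within $o(1)$ of those of $\bP$ and $\Q$.

\emph{Aligning each side.} Fix $b$. A unit vector in the span of $\{\hat\U[\cdot,a]:A_a\subseteq A_b\}$ has the form $\bP\mathbf z+o(1)$ and vanishes outside $A_b$. By \eqref{f2},
\[
\sum_a\mathbf z[a]^2\,|A_a\setminus A_b|/m_a=o(1).
\]
So the vector is within $o(1)$ of the span of $\{\p_a:A_a\subseteq A_b\}$. The two spans have equal dimension, so the first contains a vector $\p_b+o(1)$.

Doing this for every $b$, and likewise for $\hat\V$, gives
\[
\hat\U=\bP'\Y_1,\qquad\hat\V^T=\Y_2\D\Q'^T,\qquad\bP'=\bP+o(1),\qquad\Q'=\Q+o(1).
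\]
Here $\Y_1\in\mathcal A$ and $\Y_2\in\mathcal B$ are invertible, with $\mathcal A,\mathcal B$ as in Appendix~\ref{app:amb}. Their product is $\Z=\Y_1\Y_2=\I+o(1)$.

\emph{Aligning both sides at once.} Consider the linear map $(\W,\Y)\mapsto\W\Z-\Y$ on $\mathcal A\times\mathcal B$. Its kernel is described by $\W\Y_1=\Y\Y_2^{-1}$, so it has the dimension of $\mathcal A\cap\mathcal B$. The limiting map, with $\Z=\I$, has a kernel of the same dimension. The kernels therefore converge, and there is a solution $(\W,\Y)=(\I,\I)+o(1)$.

Put $\G=\W\Y_1=\Y\Y_2^{-1}\in\mathcal A\cap\mathcal B$. Then $\hat\U=\bP''\G$ and $\hat\V^T=\G^{-1}\D\Q''^T$, with $\bP''=\bP+o(1)$ and $\Q''=\Q+o(1)$. Writing $\J_k$ for the coordinate projection on the components of module $k$,
\[
\hat\S^{(k)}=\bP''\bXi_k\Q''^T,\qquad\bXi_k=\G\J_k\G^{-1}\D .
\]

\emph{Using the penalty.} The decomposition with modules $\bP''\J_k\D\Q''^T$ is feasible and has the same sum as $\hat\S$. Its singular values are $d_a+o(N)$, and its penalty is at least that of $\hat\S$.

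Because $\G$ is block triangular, $\bXi_k$ contains $\diag(d_a)_{a\in k}$ as a submatrix. Its ordered singular values are therefore at least the ordered $d_a$. Those of $\hat\S^{(k)}$ agree with them up to factors $1+o(1)$, so $\hat d_a\ge d_a-o(N)$ for all $a$.

Suppose that some $\hat d_a\ge d_a+\eta N$ along a subsequence, with $\eta>0$. That term would raise the penalty by at least a constant times $N\ell_N$, while the others could lower it only by $o(N\ell_N)$. This contradicts minimality. Hence $\|\bXi_k\|_F^2=\sum_{a\in k}d_a^2+o(N^2)$, which forces $\bXi_k=\J_k\D+o(N)$. This proves the first claim.

For JIVE, any decomposition can be made orthogonal by moving into the shared module $l$ the projection of each specific module on the shared row space. So the JIVE estimate minimizes the residual sum of squares under the rank constraints alone, and the two alignment steps apply. Since $l$ is maximal for $\prec$, the row space of $\hat\S^{(l)}$ is spanned by the columns of $\Q''$ in module $l$. By orthogonality, $\hat\S^{(l)}$ is the projection of $\hat\S_+$ on this space, which is $\S^{(l)}+o(N)$. The specific modules follow by subtraction.
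\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:methods}]
By Lemma~\ref{lem:cons}, we may assume \eqref{fixed}, the true ranks and $\delta=o_P(N)$. Then $\varepsilon=o_P(\sqrt N+\delta)$.

Equation \eqref{fixed} says that $(\tilde L^*\R)^{(k)}=\tilde\bP_k\bGam_k\tilde\Q_k^T$, where $\bGam_k$ is obtained by applying $\rho_k'$ to the singular values of $\tilde\D_k$. Applying a continuous function to singular values is a continuous operation on invertible matrices. Regularity therefore gives
\[
\bGam_k=\diag(\lambda_a)_{a\in k}+o_P(\ell_N),
\]
with each $\lambda_a$ of exact order $\ell_N$.

Put $\bLam_0^{(k)}=\bP_k\bGam_k\Q_k^T$. Since $\|\R\|_\op=O_P(\sqrt N+\delta)$, part 1 of Lemma~\ref{lem:exp} gives $\bLam=\bLam_0+O_P(\varepsilon)$. Also $[\bLam_0]=O_P(1)$ by \eqref{f2}. So \eqref{expand} becomes
\begin{equation}\label{expand2}
\bDel=L^*\E-\bLam_0+\sum_{a\prec b} t_{ab}\T_{ab}+O_P(\varepsilon).
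\end{equation}

In the frames \eqref{rot}, identity \eqref{balance} reads $\bGam_k\tilde\Q_k^T\tilde\Q_l=\tilde\bP_k^T\tilde\bP_l\bGam_l$. The inner products here are $O_P\{(\sqrt N+\delta)/N\}$. Dividing entry $(a,b)$ by $s_a+s_b$ gives
\[
\theta_{ab}\tilde y_{ab}-(1-\theta_{ab})\tilde x_{ab}=o_P(\sqrt N+\delta).
\]
For JIVE, \eqref{expand2} holds with $\bLam_0=\0$, and the last equation holds with $\theta_{ab}=1$ because $\tilde y_{ab}=0$. In either case \eqref{inner} yields
\begin{equation}\label{tlim}
t_{ab}=\theta_{ab}y_{ab}-(1-\theta_{ab})x_{ab}+o_P(\sqrt N+\delta).
\end{equation}
Substituting in \eqref{expand2} gives $\delta\le O_P(\sqrt N)+o_P(\delta)$. Hence $\delta=O_P(\sqrt N)$ and $\varepsilon=O_P(1)$.

\emph{Part 1.} By \eqref{f1} and \eqref{f2}, the three main terms of \eqref{expand2} have pairwise inner products $O_P(\sqrt N)$. Given the factors, $\|(L^*\E)^{(k)}\|_F^2$ is $\sigma^2$ times a chi-squared variable with $r_k(m_k+n_k-r_k)$ degrees of freedom. The other two squared norms are $\sum\lambda_a^2+o_P(N)$ and $2\sum t_{ab}^2+o_P(N)$. Now \eqref{loss} follows from \eqref{tlim} and \eqref{xy}.

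\emph{Part 2.} If $\ell_N=o(\sqrt N)$, or for JIVE, we have $\bLam=o_P(\sqrt N)$. By Lemma~\ref{lem:reb}, the error after rebalancing is $\bDel^*+o_P(\sqrt N)$.

\emph{Part 3.} Here $\bLam_0=O_P(1)$, so $\R=\E-LL^*\E+O_P(1)$. Let $\mathcal P=L(L^*L)^\dagger L^*$ be the orthogonal projection on the range of $L$. By Lemma~\ref{lem:gram},
\[
LL^*\E-\mathcal P\E=L(L^*L)^\dagger(L^*LL^*\E-L^*\E)=O_P(1).
\]
Given the factors, $\mathcal P\E$ is centered and independent of $\E-\mathcal P\E$. Jensen's inequality bounds the conditional mean of $\|(\E-\mathcal P\E)|_k\|_\op$ by $\EE\|\E|_k\|_\op$. Gaussian concentration then gives
\[
\|\R|_k\|_\op\le\sigma(\sqrt{m_k}+\sqrt{n_k})+O_P(1).
\]
As $\kappa>1$, this is below \eqref{thresh} with probability tending to one. By \eqref{fixed}, the partial residual $\R|_k+\hat\S^{(k)}$ has the singular values $\hat d_a+\rho'_k(\hat d_a)$ on the singular vectors of $\hat\S^{(k)}$. Its other singular values are at most $\|\R|_k\|_\op$. The update therefore returns $\hat\S^{(k)}$, for active and inactive modules alike.
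\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\emph{Efficiency.} The penalty in part 1 is regular with $\ell_N=1$. For $a\in k$ and $b\in l$ with $k\prec l$, equation \eqref{weights} gives
\[
\frac{s_a}{s_b}\to\frac{w_kd_b^2}{w_ld_a^2}=\frac{\beta_b}{\alpha_a}.
\]
So $\theta_{ab}\to\theta^*_{ab}$, and \eqref{expand2} and \eqref{tlim} give the error $\bDel^*+o_P(\sqrt N)$. By \eqref{evb}, the same argument applies to EV-BIDIFAC when $w_k=m_k+n_k$ solves \eqref{weights}. That condition is equivalent to $m_km_l=n_kn_l$ for all active $k\prec l$.

\emph{A necessary condition.} Suppose that $\hat\S$ is efficient along a subsequence, and is a shrinkage fixed point with probability tending to one. Keep the $r_k$ leading terms of each SVD in \eqref{fixed}. The estimator is within $o_P(\sqrt N)$ of the output of Algorithm~\ref{alg:full}, which has ranks $r_k$. By the Eckart--Young theorem the discarded terms are $o_P(\sqrt N)$. The truncated decomposition thus has error $\bDel^*+o_P(\sqrt N)$, and its components still satisfy \eqref{balance}.

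Apply \eqref{inner} to it with $t_{ab}=t^*_{ab}$. This gives
\[
\frac{\sqrt N\tilde x_{ab}}{\beta_b}=\xi_{ab}+o_P(1),\qquad
\frac{\sqrt N\tilde y_{ab}}{\alpha_a}=\xi_{ab}+o_P(1),\qquad
\xi_{ab}=\frac{\sqrt N(x_{ab}+y_{ab})}{\alpha_a+\beta_b}.
\]
By \eqref{xy}, the $\xi_{ab}$ converge jointly to independent non-degenerate normals. Collect them in matrices $\bxi_{kl}$ for $k\prec l$, and put $\bxi_{lk}=\bxi_{kl}^T$. In matrix form, both $\sqrt Nm_l\tilde\bP_k^T\tilde\bP_l\tilde\D_l^{-T}$ and $\sqrt Nn_k\tilde\D_k^{-T}\tilde\Q_k^T\tilde\Q_l$ equal $\bxi_{kl}+o_P(1)$.

In \eqref{rot}, the polar factor of $\tilde\D_k$ is $\mathbf O_k^T\mathbf O'_k$, so $\mathbf O'_k=\mathbf O_k+o_P(1)$. Put $\hat\bxi_{kl}=\mathbf O_k\bxi_{kl}\mathbf O_l^T$. Returning to the singular vectors,
\[
\sqrt Nm_l\,\hat\p_a^T\hat\p_b/\hat d_b=\hat\xi_{ab}+o_P(1),\qquad
\sqrt Nn_k\,\hat\q_a^T\hat\q_b/\hat d_a=\hat\xi_{ab}+o_P(1).
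\]
With $\hat w_a=\hat\lambda_a\hat d_a>0$, identity \eqref{balance} becomes
\begin{equation}\label{ratio}
\frac{\hat w_a}{n_k}\{\hat\xi_{ab}+o_P(1)\}=\frac{\hat w_b}{m_l}\{\hat\xi_{ab}+o_P(1)\}\qquad(a\in k,\ b\in l,\ k\prec l).
\end{equation}

\emph{Failure of efficiency in part 2.} Join two active modules if they are comparable under $\prec$. Equations \eqref{weights} prescribe a ratio of weights along each edge. If they have no positive solution, there is a simple cycle $k_1,\dots,k_h$ along which the prescribed ratios have product $\varrho\ne1$. Consider
\[
\tr(\hat\bxi_{k_1k_2}\hat\bxi_{k_2k_3}\cdots\hat\bxi_{k_hk_1})=\tr(\bxi_{k_1k_2}\bxi_{k_2k_3}\cdots\bxi_{k_hk_1}).
\]
The right side converges in law to a non-zero polynomial in independent normals, which has no atom at zero. The left side is a sum of products over closed paths of components $a_1\in k_1,\dots,a_h\in k_h$, and every factor is $O_P(1)$.

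Hence, for some $\eta>0$ and all large $N$, with probability at least $1/2$ some closed path has all its factors at least $\eta$ in absolute value. By \eqref{ratio}, the ratios of consecutive $\hat w$ along that path have product $\varrho+o_P(1)$. But this product telescopes to $1$, a contradiction.

\emph{Failure of efficiency in part 3.} Choose active $k\prec l$ with $m_km_l\ne n_kn_l$. At a fixed point of EV-BIDIFAC, \eqref{evb} gives $\hat w_a=\sigma^2(m_a+n_a)+O_P(1)$ for the leading components. Since $\|\hat\bxi_{kl}\|_F=\|\bxi_{kl}\|_F$, with probability at least $1/2$ some entry of $\hat\bxi_{kl}$ is bounded away from zero. Then \eqref{ratio} forces $(m_k+n_k)/n_k=(m_l+n_l)/m_l$, again a contradiction.

\emph{The risk bound.} Suppose that no constant $c>0$ works. Then we can choose $N_1'<N_2'<\cdots$ and an estimator at each $N_j'$ with two properties: it is a fixed point of the stated kind with probability at least $1-1/j$, and its risk is below $\Risk^*+N_j'/j$. By Theorem~\ref{thm:opt} and \eqref{pyth}, this sequence is efficient. We have just shown that to be impossible. \qed

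\end{document}
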